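\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\gest}{\widehat g}
\newcommand{\design}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stability of Spherical-Design Oracles:\\ Sharp Rates and a Super-Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

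\begin{document}
\maketitle

\begin{abstract}
Gradient descent with the spherical-design oracle of Farzin, Pun, Braun and Shames is known to reach a neighbourhood of the minimiser. We determine how many directions are needed for it to have a globally stable equilibrium, at every smoothing radius, on all smooth strongly convex functions with condition number $\kappa$. Let $\tau=(\kappa-1)/(\kappa+1)$ be the contraction factor of gradient descent. With at most $nd$ directions in $\R^d$, the best worst-case factor of the central-difference method is
\[
(1+o(1))\,\tau\max\Bigl\{1,\sqrt{\tfrac{d\log\log n}{2\log n}}\Bigr\}\qquad(n\to\infty,\text{ uniformly in }d),
\]
provided that this quantity is below one. When it exceeds one by a fixed margin, every design admits an objective whose minimiser is unstable for all step sizes and all radii, and higher-order stencils do not help. Hence, for fixed $\kappa>1$ and $d\to\infty$, the smallest stable design has $d^{(\tau^2/2+o(1))d}$ points. When the quantity exceeds an absolute constant, there is for each radius a real-analytic objective on which the central-difference iterates fail to converge from almost every initial point. In fixed dimension, the smallest stable design has $\Theta(\kappa^{(d-1)/2})$ points.
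\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\[
\min_{x\in\R^d}f(x),\qquad d\ge2,
\]
where only values of $f$ can be observed, and $f$ belongs to the class $\F_{m,L}$ of $m$-strongly convex functions with $L$-Lipschitz gradient, $0<m<L$. Put
\[
\kappa=\frac Lm,\qquad \tau=\frac{L-m}{L+m}.
\]
On this class, gradient descent (GD) with step size $2/(L+m)$ is a contraction with factor $\tau$.

Farzin, Pun, Braun and Shames~\cite{farzin} replace the random directions of zeroth-order (ZO) methods by a fixed spherical design $\design=\{u_1,\dots,u_N\}$. For a smoothing radius $\mu>0$ and a step size $\eta>0$, their method is
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\eta\,\gest(x_k),\qquad
\gest(x)=\frac{d}{2N\mu}\sum_{i=1}^N\bigl(f(x+\mu u_i)-f(x-\mu u_i)\bigr)u_i .
\end{equation}
Using input-to-state stability (ISS), they prove that the distance to the minimiser is at most the decay profile of GD plus a constant determined by the bias \cite[Theorem~6]{farzin}. This leaves open whether the iterates converge.

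There is a natural reason to expect that they do. The design is a quadrature rule for the uniform measure on the sphere. Under that measure the oracle is the gradient of a ball average $f_\mu$ of $f$~\cite{flaxman}, and $f_\mu\in\F_{m,L}$. The averaged randomised method is therefore a contraction with factor $\tau$ for every $\mu$. We ask how large a design must be to share this property, or at least to be stable. The answer is super-exponential in $d$, even when $\kappa$ is a constant arbitrarily close to one.

\subsection{Related work}

\paragraph{Gradient estimation methods.}
The closest work is~\cite{farzin}. Bias and variance bounds for coordinate, Gaussian, spherical and orthogonal directions appear in \cite{flaxman,nesterov,berahas,feng}, and recent minimax results on query counts and admissible noise in~\cite{loginov}. Song et al.~\cite{song} study the mean-square stability of randomised ZO methods on quadratics, where the instability comes from sampling. The effect studied here is absent on quadratics, on which \eqref{eq:method} is exact. We know of no earlier bound on the size of a design needed for stability.

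\paragraph{Spherical designs and stencils.}
Designs were introduced in~\cite{delsarte}. Their size has been studied for growing strength \cite{brv1,brv2} and for growing dimension~\cite{dillon}. Our lower bounds hold whatever the strength. They have an analogue in the numerical analysis of elliptic equations: no fixed stencil gives a monotone scheme for all elliptic operators~\cite{motzkin}, and the required width grows with the anisotropy~\cite{kocan}.

\paragraph{Dynamical systems and interpolation.}
Non-convergent examples for momentum methods are given in \cite{lessard,goujaud}. As in \cite{taylor,goujaud}, we build objectives by interpolating prescribed values and gradients. For this we use the extension theorem of Wells \cite{wells,azagra}.

\paragraph{Lipschitz graphs and Gaussian channels.}
Our lower bound places a design close to a Lipschitz graph. The idea of covering small sets by neighbourhoods of such graphs is central to~\cite{acp}. We measure the local dimension of the design through the relation between mutual information and estimation error in a Gaussian channel \cite{guo,wu}. Ledoux, Nourdin and Peccati~\cite{lnp} use a related argument to bound entropy by Stein kernels. We need a version for finite sets that holds for a typical single realisation of the noise, and we prove it in the appendix.

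\subsection{Contributions}
For large $n$, define
\begin{equation}\label{eq:Gamma}
D_n=\frac{2\log n}{\log\log n},\qquad \Gamma=\Gamma(d,n)=\max\bigl\{1,\sqrt{d/D_n}\bigr\}.
\end{equation}
We prove three results.

First, among designs with at most $nd$ points, the best worst-case contraction factor of \eqref{eq:method} is $(1+o(1))\Gamma\tau$ as $n\to\infty$, as long as this is below one (Theorem~\ref{thm:rate}). The lower bound also covers the higher-order oracles of~\cite{farzin}. For fixed $\kappa$ and $d\to\infty$, stability therefore costs $d^{(\tau^2/2+o(1))d}$ directions (Corollary~\ref{cor:count}).

Second, if $n$ and $\Gamma\tau$ exceed absolute constants, then for each design and each $\mu$ there is an objective on which \eqref{eq:method} fails to converge from almost every initial point, for every step size (Theorem~\ref{thm:nonconv}).

Third, in fixed dimension every design of strength at least $C_d\sqrt\kappa$ is stable, and the smallest such designs have optimal size up to a factor depending on $d$ (Theorem~\ref{thm:fixed}).

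The objectives of Theorem~\ref{thm:rate} work for all $\mu$ at once, but are not twice differentiable at the minimiser. Our smooth examples depend on $\mu$, which is unavoidable (Remark~\ref{rem:smallmu}). None of this contradicts the neighbourhood estimate of~\cite{farzin}.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:geometry} gives two geometric results on designs. Section~\ref{sec:conv} proves the three theorems. Section~\ref{sec:random} compares them with randomised oracles, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$, and $\Lip$ for the Lipschitz constant. A prime on a vector-valued map denotes its Jacobian. Logarithms are natural. Given a design, $u$ is uniformly distributed on the list $\pm u_1,\dots,\pm u_N$.

\section{Preliminaries}\label{sec:prelim}

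\subsection{Design oracles}
A spherical $t$-design is a finite subset of the unit sphere whose average agrees with the uniform average on all polynomials of degree at most $t$. We always assume $t\ge2$, so $\E[uu^\top]=I/d$. The oracle and its Jacobian are
\begin{equation}\label{eq:J}
\gest(x)=\frac d\mu\,\E[f(x+\mu u)u],\qquad J(x)=\frac d\mu\,\E\bigl[u\,\grad f(x+\mu u)^\top\bigr].
\end{equation}
For any random scalar or vector $Y$ defined jointly with $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:frame}
\norm{d\,\E[uY^\top]}\le\sqrt d\,\norm Y_{L^2}.
\end{equation}
The higher-order oracle of~\cite{farzin} is
\begin{equation}\label{eq:ho}
\gest^{(p)}(x)=\frac d{N\mu}\sum_{i=1}^N\sum_r c_r f(x+\mu\rho_ru_i)u_i .
\end{equation}
We use only that its nodes $\rho_r$ are symmetric, its weights $c_r$ are antisymmetric, and $\sum_rc_r\rho_r=1$.

\subsection{Stability and interpolation}
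\begin{definition}
A design is \emph{$\kappa$-stable} if, for every $f\in\F_{m,L}$ with $L/m=\kappa$ and every $\mu>0$, some step size gives \eqref{eq:method} a globally asymptotically stable equilibrium. The least size of a $\kappa$-stable design is denoted by $N^\star(d,\kappa)$.
\end{definition}

The equilibrium need not be the minimiser, and the step size may depend on $f$. The property is necessary for \eqref{eq:method} itself to be globally ISS about an equilibrium. It fails if $\gest(0)=0$ and $J(0)$ has an eigenvalue with negative real part, because $0$ is then an unstable equilibrium for every $\eta>0$.

Replacing $f$ by $c^2f(\cdot/c)$ and $\mu$ by $c\mu$ only rescales the iterates. Also, $f\in\F_{m,L}$ if and only if
\begin{equation}\label{eq:split}
f(x)=\tfrac{L+m}4\norm x^2+\tfrac{L-m}2h(x),\qquad \Lip(\grad h)\le1 .
\end{equation}

\begin{proposition}[{\cite{wells}; see \cite[Theorem~3.4]{azagra}}]\label{prop:wells}
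Let $E\subset\R^d$ be nonempty, $h:E\to\R$, $G:E\to\R^d$ and $M>0$. Suppose that, for all $x,y\in E$,
\begin{equation}\label{eq:wells}
\bigl|h(y)-h(x)-\tfrac12\inner{G(x)+G(y)}{y-x}\bigr|+\frac{\norm{G(x)-G(y)}^2}{4M}\le\frac M4\norm{x-y}^2 .
\end{equation}
Then $h$ extends to $\R^d$ with $\grad h=G$ on $E$ and $\Lip(\grad h)\le M$.
\end{proposition}

If $E=-E$, $h$ is even and $G$ is odd, we may take the even part of the extension. We shall use the data
\begin{equation}\label{eq:jet}
h(x)=\tfrac12\inner vx^2,\qquad G(x)=\inner vxv,\qquad \norm v=1 .
\end{equation}
For these data the first term of \eqref{eq:wells} vanishes, and the condition becomes $\abs{\inner v{x-y}}\le M\norm{x-y}$. So on a set that is nearly flat in the direction $v$, a function of small curvature can imitate a quadratic of unit curvature.

\section{Designs and Lipschitz Functions}\label{sec:geometry}

\subsection{Every design is close to a Lipschitz graph}
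The following result on Gaussian processes is the main ingredient. Its proof is in Appendix~\ref{app:proof}.

\begin{proposition}\label{prop:gauss}
For every $\delta\in(0,1)$ there are $K\ge1$ and $n_1$ with the following property. Let $n\ge n_1$, and let $y_1,\dots,y_M$ be unit vectors in $\R^d$ such that
\[
\#\{j:\norm{y_j-y_i}\le1\}\le n\qquad\text{for every }i.
\]
Let $Z\sim\mathcal N(0,I)$. There is a random function $\phi_Z:\R^d\to[-K,K]$ with
\[
\Lip(\phi_Z)\le(1+\delta)\sqrt{D_n},\qquad
\E\abs{\phi_Z(y_i)-\inner Z{y_i}}^2\le\delta^2\quad\text{for every }i.
\]
\end{proposition}

A union bound gives a Lipschitz constant of order $\sqrt{\log n}$ for $n$ points. The additional factor $\log\log n$ in $D_n$ is what makes the threshold super-exponential.

\begin{lemma}\label{lem:graph}
For every $\delta\in(0,1)$ there are $K\ge1$ and $n_2$ with the following property. If $n\ge n_2$, $d\ge D_n$, and $\design$ has at most $nd$ points, then there are orthonormal vectors $v_1,v_2$ and odd functions $\phi_1,\phi_2$ on $\R^d$ such that
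\[
\Lip(\phi_j)\le a:=\frac{1+\delta}\Gamma,\qquad \abs{\phi_j}\le\frac K{\sqrt d},\qquad
\norm{\phi_j(u)-\inner{v_j}u}_{L^2}\le\frac\delta{\sqrt d}.
\]
\end{lemma}

\begin{proof}
List the $2N$ vectors $\pm u_i$ as $y_j$. Then $\sum_j\inner{y_i}{y_j}^2=2N/d\le2n$. Since $\norm{y_j-y_i}\le1$ means $\inner{y_i}{y_j}\ge1/2$, each $y_i$ has at most $8n$ such neighbours.

Apply Proposition~\ref{prop:gauss}, with $\delta/8$ and $8n$, to independent Gaussians $Z_1,Z_2$. Note that $D_{8n}/D_n\to1$. By Markov's inequality, with probability at least $7/8$ we have $\norm{\phi_{Z_j}(u)-\inner{Z_j}u}_{L^2}\le\delta/2$ for both $j$, the norm being taken over $u$.

Let $v_1,v_2$ be the Gram--Schmidt orthonormalisation of $Z_1,Z_2$. As $d\ge D_n$ is large, with probability at least $1/2$ we have $\norm{v_j-Z_j/\sqrt d}\le\delta/2$ for both $j$. Fix an outcome in both events, and let $\phi_j$ be the odd part of $\phi_{Z_j}/\sqrt d$. The claim follows because $u$ is symmetric and $\norm{\inner wu}_{L^2}=\norm w/\sqrt d$.
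\end{proof}

\subsection{An extremal design}
\begin{lemma}\label{lem:design}
For every $\eps\in(0,1)$ there is $n_3$ such that, for all $d\ge2$ and $n\ge n_3$, some $3$-design with at most $nd$ points satisfies
\[
\norm{d\,\E[\phi(u)u]}\le(1+\eps)\Gamma\qquad\text{for all $1$-Lipschitz }\phi:\R^d\to\R .
\]
\end{lemma}

\begin{proof}
Let $\delta>0$ be small, and put $q=\min\{d,\lfloor(1-\delta)D_n\rfloor\}$ and $\xi=\delta/\sqrt q$. We first work in $\R^q$. Let $\theta$ be uniform on its unit sphere.

Move $\theta$ to the nearest point of a $\xi/3$-net of size $M\le(9/\xi)^q$. Round the resulting masses down to multiples of $1/M'$, where $M'=M\lceil36/\xi^2\rceil$, and put the remainder on one net point. This moves mass at most $\xi^2/36$ through distance at most $2$, and gives the uniform measure on a list of $M'$ points. Perturb each of them on the sphere by at most $\xi/3$, so that the absolute values of all their coordinates are nonzero and distinct.

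Let $\mathcal V$ be the union of their orbits under sign changes and cyclic shifts of coordinates. These symmetries annihilate every monomial with an odd exponent and equalise the second moments, so $\mathcal V$ is an antipodal $3$-design. They also preserve the law of $\theta$. Hence a uniform point $y$ of $\mathcal V$ can be coupled to $\theta$ with $\norm{y-\theta}_{L^2}\le\xi$. Moreover,
\[
\abs{\mathcal V}=q2^qM'\le37(q/\delta)^2(18\sqrt q/\delta)^q\le n
\]
for large $n$, because $\frac12D_n\log D_n=(1+o(1))\log n$.

For $1$-Lipschitz $\phi$,
\[
q\E[\phi(y)y]=q\E[\phi(\theta)\theta]+q\E[(\phi(y)-\phi(\theta))y]+q\E[(\phi(\theta)-\E\phi(\theta))(y-\theta)].
\]
The first term is the mean of $\grad\phi$ over the unit ball, so its norm is at most $1$. The second has norm at most $\delta$ by \eqref{eq:frame}. The Poincar\'e inequality on the sphere gives $\Var\phi(\theta)\le1/(q-1)$, so the third has norm at most $\sqrt2\delta$. The total is at most $1+3\delta$.

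If $q=d$, take $\design=\mathcal V$. Otherwise place a copy of $\mathcal V$ on each of the $d$ cyclic intervals of $q$ coordinates. The projections $P_j$ onto these intervals satisfy $\sum_jP_j=qI$. The union is therefore an antipodal $3$-design with at most $nd$ points, and for each unit vector $v$,
\[
d\,\E[\phi(u)\inner vu]\le\frac{1+3\delta}q\sum_{j=1}^d\norm{P_jv}\le(1+3\delta)\sqrt{d/q}.
\]
For small $\delta$ and large $n$, this is at most $(1+\eps)\Gamma$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{The optimal rate}
\begin{theorem}\label{thm:rate}
For every $\eps\in(0,1/2]$ there is $n_0$ such that the following hold for all $d\ge2$, $n\ge n_0$ and $0<m<L$.
\begin{enumerate}[label=(\roman*)]
\item There is a $3$-design with at most $nd$ points such that, for every $f\in\F_{m,L}$ and $\mu>0$, the map $x\mapsto x-\frac2{L+m}\gest(x)$ has Lipschitz constant at most $(1+\eps)\Gamma\tau$.
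\item For every $2$-design with at most $nd$ points there are $\Gamma'\ge(1-\eps)\Gamma$ and even functions $f_+,f_-\in\F_{m,L}$, homogeneous of degree two, with the following property. For every $\mu>0$, the oracles \eqref{eq:method} and \eqref{eq:ho} of $f_\pm$ vanish at the minimiser $0$, and their Jacobians there have the eigenvalue $\frac{L+m}2(1\pm\Gamma'\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Take the design of Lemma~\ref{lem:design}. By \eqref{eq:J} and \eqref{eq:split},
\[
I-\tfrac2{L+m}J(x)=-\tau\frac d\mu\,\E[u\,\grad h(x+\mu u)^\top].
\]
For each unit vector $w$, apply the lemma to $\phi(y)=\inner w{\grad h(x+\mu y)}/\mu$.

\emph{(ii)} If $(1-\eps)\Gamma\le1$, take $f_+=\frac L2\norm x^2$, $f_-=\frac m2\norm x^2$ and $\Gamma'=1$. Otherwise, apply Lemma~\ref{lem:graph} with $\delta=\eps^2/100$, and write $v=v_1$, $\phi=\phi_1$ and $s(x)=\inner vx$. Then $a\le1-\eps/2$. Put $\omega=K/(a\sqrt d)$. Since $\omega\le K/\sqrt{D_n}$, we may assume $\omega\le\eps/100$.

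\emph{Step 1: the graph.} The set $\Sigma=\{x:s(x)=\phi(x)\}$ is symmetric. For $x,y\in\Sigma$,
\begin{equation}\label{eq:cone}
\abs{s(x)}\le a\omega,\qquad\abs{s(x)-s(y)}\le a\norm{x-y}.
\end{equation}
Along any line in direction $v$, the function $s-\phi$ increases at rate at least $\eps/2$. So the line through $u$ meets $\Sigma$ at a point $\tilde u$, and $e=\norm{u-\tilde u}$ satisfies
\begin{equation}\label{eq:e}
\norm e_{L^2}\le\frac2\eps\norm{s(u)-\phi(u)}_{L^2}\le\frac\eps{50\sqrt d}.
\end{equation}

\emph{Step 2: interpolation.} Prescribe the data \eqref{eq:jet} on $\Sigma$, and zero value and gradient on $\{\abs s\ge5\omega\}$. Condition \eqref{eq:wells} with $M=a$ holds on $\Sigma$ by \eqref{eq:cone}, and trivially on the second set. A pair with one point in each set is at distance $R\ge4\omega$, and the left side of \eqref{eq:wells} is at most
\[
\tfrac12a^2\omega^2+\tfrac12a\omega R+\tfrac14a\omega^2<\tfrac14aR^2 .
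\]
We obtain an even extension $h$ with $\Lip(\grad h)\le a$. Every point is within $5\omega$ of $\{\abs s\ge5\omega\}$, so $\norm{\grad h}\le5a\omega$ and $\abs h\le\frac{25}2a\omega^2$ everywhere.

\emph{Step 3: homogenisation.} Let $\bar h(x)=\norm x^2h(x/\norm x)$ and $\bar h(0)=0$. At a unit vector $y$, with $P=I-yy^\top$,
\begin{align*}
\grad\bar h&=\grad h+\bigl(2h-\inner y{\grad h}\bigr)y,\\
\grad^2\bar h&=P\,\grad^2h\,P+2hI-\inner y{\grad h}P+\bigl(y(P\grad h)^\top+(P\grad h)y^\top\bigr).
\end{align*}
The second formula requires $h$ to be smooth. In that case it gives
\[
\Lip(\grad\bar h)\le a+25a\omega^2+10a\omega=a(1+5\omega)^2=:b .
\]
The same bound follows in general by mollifying $h$ and passing to the limit.

Comparing $u$ with $\tilde u$, we find
\[
\norm{\grad h(u)-s(u)v}\le2e,\qquad
\abs{2h(u)-s(u)^2}\le10a\omega e+(1+a\omega)e\le2e .
\]
Hence $\norm{\grad\bar h(u)-s(u)v}\le6e$. By \eqref{eq:frame} and \eqref{eq:e}, the matrix $\bar J=d\,\E[u\,\grad\bar h(u)^\top]$ satisfies $\norm{\bar J-vv^\top}\le\eps/8$. By the Bauer--Fike theorem and continuity of the spectrum, exactly one eigenvalue $\zeta$ of $\bar J$ lies within $\eps/8$ of $1$. It is therefore real.

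\emph{Step 4: the objectives.} Set
\[
f_\pm=\tfrac{L+m}4\norm x^2\pm\tfrac{L-m}{2b}\,\bar h,\qquad
\Gamma'=\frac\zeta b\ge\frac{(1-\eps/8)\,\Gamma}{(1+\delta)(1+\eps/20)^2}\ge(1-\eps)\Gamma .
\]
These functions belong to $\F_{m,L}$ by \eqref{eq:split}. They are even, so both oracles vanish at $0$. Also $\grad f_\pm(cy)=c\grad f_\pm(y)$ for all real $c$. Since $\sum_rc_r\rho_r=1$, both Jacobians at $0$ equal $\frac{L+m}2I\pm\frac{L-m}{2b}\bar J$, whatever the value of $\mu$.
\end{proof}

Write $\bar\eta=\eta(L+m)/2$. For one of $f_\pm$, the linearised iteration at $0$ has spectral radius at least
\[
\abs{1-\bar\eta}+\bar\eta\,\Gamma'\tau\ge\min\{1,\Gamma'\tau\}.
\]
Thus no step size improves asymptotically on the contraction in (i). If $\Gamma'\tau>1$, the minimiser of $f_-$ is unstable for every $\eta$ and every $\mu$, although the oracle has no bias there.

\begin{corollary}\label{cor:count}
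For fixed $\kappa>1$, as $d\to\infty$,
\[
\log N^\star(d,\kappa)=\Bigl(\frac12\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2+o(1)\Bigr)\,d\log d .
\]
\end{corollary}

\begin{proof}
Let $n=d^{\alpha d/2}$ with $\alpha\in(0,1)$ fixed. Then $D_n/d\to\alpha$ and $\Gamma\to\alpha^{-1/2}$. If $\alpha>\tau^2$, Theorem~\ref{thm:rate}(i) with small $\eps$ gives a contraction. If $\alpha<\tau^2$, part (ii) gives a negative eigenvalue for every design with at most $nd$ points.
\end{proof}

\begin{remark}[The two ends of the range]
The same calculation shows that recovering the factor $(1+o(1))\tau$ of GD takes $d^{(1/2+o(1))d}$ directions. At the other end, take $\eps=1/2$ and $n=\max\{n_0,2\}$. The simplex and the cross-polytope used in~\cite{farzin} then fail to be $\kappa$-stable once $\tau\ge C/\sqrt d$, for an absolute constant $C$.
\end{remark}

\begin{remark}[Smoothness and small radii]\label{rem:smallmu}
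For a given $\mu$, convolving $f_-$ with a narrow even kernel gives a $C^\infty$ function in $\F_{m,L}$ and changes $J(0)$ arbitrarily little. The instability therefore persists for smooth objectives. Such examples must depend on $\mu$. Indeed, if $\norm{\grad^3f}\le M_3$, then Taylor's theorem and \eqref{eq:frame} give $\norm{J(x)-\grad^2f(x)}\le\sqrt d\,\mu M_3/2$. Every design then yields a contraction with $\eta=2/(L+m)$ once $\sqrt d\,\mu M_3<2m$.
\end{remark}

\subsection{Failure of convergence}
An unstable minimiser leaves open the possibility that the iterates settle at another point. The next result excludes this, at the price of an absolute constant in the threshold.

\begin{theorem}\label{thm:nonconv}
There are absolute constants $C_0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and $\tau\Gamma(d,n)\ge C_0$. For every $2$-design with at most $nd$ points and every $\mu>0$, there is a real-analytic $f\in\F_{m,L}$ such that $\gest$ has exactly one zero and, for every $\eta>0$, the iterates \eqref{eq:method} fail to converge from Lebesgue-almost every $x_0$.
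\end{theorem}

\begin{proof}
By scaling, assume $L+m=2$ and $\mu=\sqrt d$. With $X=\sqrt d\,u$, we have $\gest(x)=\E[f(x+X)X]$ and $\norm{\E[XY^\top]}\le\norm Y_{L^2}$.

Fix a smooth function $\vartheta$ equal to $\pi$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $F:\R^2\to\R^2$ by requiring that $z+F(z)$ be the rotation of $z$ through the angle $\vartheta(\norm z)$. Then $F$ is smooth and compactly supported. Below, $C$ denotes constants depending only on $F$. We choose a small absolute $\delta$ first, and then $C_0$ large.

\emph{Step 1: the objective.} Apply Lemma~\ref{lem:graph}, and put $V=[v_1,v_2]$ and $S=V^\top X$. The functions $\sqrt d\,\phi_j(\cdot/\sqrt d)$ are $a$-Lipschitz and bounded by $K$. Prescribe their values, with zero gradients, on a maximal $\delta/a$-separated subset of $\R^d$. Condition \eqref{eq:wells} holds with $M=4a^2/\delta$. The extensions have gradients of norm at most $4a$, and differ from the original functions by at most $3\delta$. After mollifying, we obtain a smooth $\psi:\R^d\to\R^2$ with
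\[
\norm\psi\le CK,\qquad\norm{\psi'}\le Ca,\qquad\norm{\psi''}\le Ca^2/\delta,\qquad\norm{\psi(X)-S}_{L^2}\le C\delta .
\]
Set
\[
\ell=\frac\delta{aK},\qquad h(x)=\ell\,\inner{\psi(x)}{F(V^\top x/\ell)},\qquad f(x)=\tfrac12\norm x^2+h(x).
\]
Then $\abs h\le CK\ell$ and
\[
\norm{\grad^2h}\le C(K/\ell+a+\ell a^2/\delta)\le CK^2a/\delta .
\]
Since $a\le2\tau/C_0$, a large $C_0$ ensures $\norm{\grad^2h}\le\tau/2$ and $K/\ell\le\delta$.

\emph{Step 2: the oracle.} Let $\Phi(y)=\gest(\ell y)/\ell$, so that
\[
\Phi(y)=y+\E\bigl[X\,\inner{\psi(\ell y+X)}{F(V^\top y+S/\ell)}\bigr],\qquad
\Phi'(y)=I+\E[X\,\grad h(\ell y+X)^\top].
\]
We have $\sup_y\norm{\Phi(y)-y}<R$ for some $R$ with $1\le R\le CK$. For $\norm y\le R$,
\[
\norm{\psi(\ell y+X)-S}_{L^2}\le C\delta+Ca\ell R\le C\delta .
\]
Replacing the argument $V^\top y+S/\ell$ of $F$ or $F'$ by $V^\top y$ costs at most $CK/\ell\le C\delta$ in $L^2$. The term of $\grad h$ containing $\psi'$ is at most $Ca\ell\le C\delta$. Since $\E[XS^\top]=V$, the map $\Phi_0(y)=y+VF(V^\top y)$ satisfies $\norm{\Phi-\Phi_0}\le C\delta$ and $\norm{\Phi'-\Phi_0'}\le C\delta$ on this ball. Fix $\delta$ so that $C\delta\le1/16$.

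Now convolve $h$ with a narrow Gaussian, and add a small multiple of $e^{-\norm x^2}$. The latter shifts $\Phi'(0)$ by a multiple of $I$, so we can arrange that $1$ is not an eigenvalue of $\Phi'(0)$. The resulting $f$ is real-analytic and lies in $\F_{1-\tau,1+\tau}$. Moreover,
\begin{equation}\label{eq:close}
\sup_y\norm{\Phi(y)-y}<R,\qquad
\norm{\Phi-\Phi_0}\le\tfrac18\ \text{ and }\ \norm{\Phi'-\Phi_0'}\le\tfrac18\quad\text{for }\norm y\le R .
\end{equation}

\emph{Step 3: the equilibrium.} By construction $\norm{\Phi_0(y)}=\norm y$, so all zeros of $\Phi$ satisfy $\norm y\le1/8$. On the closed unit ball $\mathbb B$ we have $\Phi_0(y)=Ay$, where $A=I-2VV^\top$ is an orthogonal involution. By \eqref{eq:close}, $y\mapsto y-A\Phi(y)$ is a contraction of $\mathbb B$ into itself. Hence $\Phi$ has exactly one zero.

\emph{Step 4: the orbits.} Fix $\eta>0$ and let $\Psi(y)=y-\eta\Phi(y)$. Let $E$ be the closed set of points whose forward orbit stays in $\mathbb B$. A convergent orbit tends to the zero of $\Phi$, and so it enters $E$.

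Write the difference of two orbits in $E$ as $z=p+q$, with $p$ in the range of $V$ and $q$ orthogonal to it. One step changes it to
\[
z^+=(1+\eta)p+(1-\eta)q+r,\qquad\norm r\le\eta\norm z/8 .
\]
If $\eta>4$, then $\norm{z^+}\ge2\norm z$. If $\eta\le4$ and $\norm q\le\norm p$, then
\[
\norm{p^+}\ge(1+\tfrac34\eta)\norm p\ge(\abs{1-\eta}+\tfrac14\eta)\norm p\ge\norm{q^+}.
\]
In either case, a nonzero initial difference in the range of $V$ would grow without bound. So $E$ meets each translate of that plane at most once, and it is null by Fubini's theorem.

Finally, $\det\Psi'$ is real-analytic and not identically zero. For $\eta\ne1$ it tends to $(1-\eta)^d$ at infinity along $v_1$, and for $\eta=1$ it is nonzero at $0$. Thus $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. The set $\bigcup_j\Psi^{-j}(E)$ is therefore null.
\end{proof}

For fixed $\kappa$ and large $d$, the theorem applies to every design with at most $d^{c\tau^2d}$ points, where $c>0$ is absolute. Step~4 adapts the usual argument for the avoidance of strict saddles~\cite{lee}.

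\subsection{Fixed dimension}
When $d$ is fixed and $\kappa$ grows, designs of high strength are optimal.

\begin{theorem}\label{thm:fixed}
For every $d\ge2$ there are $c_d,C_d>0$ such that, for all $\kappa>1$:
\begin{enumerate}[label=(\roman*)]
\item every $t$-design with $t\ge C_d\sqrt\kappa$ is $\kappa$-stable;
\item no $2$-design with at most $c_d\kappa^{(d-1)/2}$ points is $\kappa$-stable.
\end{enumerate}
Consequently, $N^\star(d,\kappa)=\Theta(\kappa^{(d-1)/2})$, with constants depending only on $d$.
\end{theorem}

\begin{proof}
By scaling, take $\mu=1$.

\emph{(i)} By translation it suffices to estimate $J(0)$. Let $v$ be a unit vector, $s=\inner vu$, and $Q=I-2vv^\top$. Since $Qu=u-2sv$, strong convexity gives
\[
s\inner v{\grad f(u)}\ge\tfrac12\bigl(f(u)-f(Qu)\bigr)+ms^2 .
\]
Therefore $\inner v{J(0)v}\ge m+\frac d2\E[f(u)-f(Qu)]$.

Jackson's theorem on the sphere~\cite{ragozin}, applied after subtracting the affine part of $f$, gives a polynomial $P$ of degree at most $t$ with $\abs{f-P}\le C_d'L/t^2$ on the sphere. The design property and the invariance of the uniform measure give $\E[P(u)-P(Qu)]=0$. Hence
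\[
\inner v{J(0)v}\ge m-dC_d'L/t^2\ge m/2
\]
for a suitable $C_d$. Also $\norm{J(0)}\le\sqrt dL$, by \eqref{eq:frame} with $Y=\grad f(u)-\grad f(0)$. With $\eta=m/(2dL^2)$ we obtain $\norm{I-\eta J(x)}^2\le1-\eta m/2$ for all $x$, so the iteration is a contraction.

\emph{(ii)} If $c_d$ is small, the size assumption forces $\theta:=\sqrt{48/\kappa}\le1$. For a unit vector $v$, write $x=s(x)v+w(x)$ with $w(x)\perp v$. Call $y\in\design\cup(-\design)$ \emph{bad} if another point $y'$ of this set satisfies $\norm{w(y)-w(y')}<\theta\norm{y-y'}$.

For uniformly random $v$, a given pair satisfies this inequality with probability at most $C_d''\theta^{d-1}$. So for some $v$, the probability that $u$ is bad is at most $2NC_d''\theta^{d-1}$. This is less than $1/(25d)$ when $c_d$ is small. On the remaining points, which form a symmetric set, $s$ is a $\theta^{-1}$-Lipschitz function of $w$. Extend it to an odd $\theta^{-1}$-Lipschitz function $\phi:v^\perp\to[-1,1]$.

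Let $\Sigma=\{s=\phi(w)\}$ and $B=vv^\top+\frac4\theta(I-vv^\top)$. The data \eqref{eq:jet} on $B\Sigma$ satisfy \eqref{eq:wells} with $M=1/4$. Let $h$ be an even extension, and put
\[
f(x)=\tfrac12\norm{Bx}^2-2h(Bx).
\]
Then $f\in\F_{m,L}$ with $m=1/2$ and $L=24/\theta^2=\kappa m$, and $\gest(0)=0$.

The vector $r(u)=\grad h(Bu)-s(u)v$ vanishes unless $u$ is bad. It always has norm at most $\frac54\abs{s(u)-\phi(w(u))}\le\frac52$. With $A=B^2-2vv^\top$ and $\mathcal E=2d\,\E[u\,r(u)^\top]$, we have
\[
J(0)=A-\mathcal EB=(I-\mathcal EBA^{-1})A .
\]
Here $\norm{BA^{-1}}=1$, and $\norm{\mathcal E}<1$ by \eqref{eq:frame}. Since $\det A<0$, also $\det J(0)<0$. Thus $J(0)$ has a negative eigenvalue.

The final claim follows because $t$-designs with $\mathcal O(t^{d-1})$ points exist in each fixed dimension \cite{brv1,brv2}.
\end{proof}

\section{Comparison with randomised oracles}\label{sec:random}
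The Gaussian and uniform spherical oracles \cite{nesterov,flaxman} have sampling variance, but their mean is the gradient of a function in $\F_{m,L}$. Their averaged dynamics contract with factor $\tau$ for every $\mu$. A design removes the variance, but its oracle need not be a gradient field or a monotone map. Theorem~\ref{thm:rate} gives the resulting loss in the rate: it is asymptotically the factor $\Gamma$.

Sampling from the design does not repair the averaged dynamics, because the mean of that estimator is again \eqref{eq:J}. By Corollary~\ref{cor:count}, a direction drawn uniformly from a $2$-design must carry at least $(\tau^2/2-o(1))\log_2d$ random bits per coordinate for the averaged method to be stable on all of $\F_{m,L}$. For fixed $\kappa>1$, no constant number of bits per coordinate is enough.

\section{Conclusion and discussion}\label{sec:conclusion}
We determined when the neighbourhood guarantee for spherical-design oracles can be strengthened to global stability on $\F_{m,L}$ at every smoothing radius. For fixed $\kappa$ this takes $d^{(\tau^2/2+o(1))d}$ directions, and for fixed $d$ it takes $\Theta(\kappa^{(d-1)/2})$. These are worst-case statements, and they do not affect a fixed objective with bounded third derivative once $\mu$ is small enough.

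Two questions remain. We do not know whether the constant $C_0$ in Theorem~\ref{thm:nonconv} can be taken arbitrarily close to one. We have also not considered designs that change from one iteration to the next.

\appendix
\section{Proof of Proposition~\ref{prop:gauss}}\label{app:proof}
Choose $K\ge1$ so that $4\E[G^2\mathbf 1_{\{\abs G>K\}}]\le\delta^2/2$ for a standard normal $G$. All asymptotic statements refer to $n\to\infty$ with $\delta$ fixed. They are uniform in $d$, in the points and in the indices. Put
\[
H=\log n,\qquad\lambda_0=8\sqrt H,\qquad\lambda_1=\frac H{(\log H)^2},\qquad T=\log\frac{\lambda_1}{\lambda_0},\qquad A=\frac HT .
\]
Then $T=(\frac12+o(1))\log H$ and $A=(1+o(1))D_n$. Let $\Av$ denote the average over $\lambda\in[\lambda_0,\lambda_1]$ with respect to $\mathrm d\lambda/(T\lambda)$. For $z\in\R^d$, define
\[
W_i(z,\lambda)=\log\sum_{l:\,\norm{y_l-y_i}\le1/2}\exp\Bigl(\lambda\inner z{y_l-y_i}-\frac{\lambda^2}2\norm{y_l-y_i}^2\Bigr).
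\]
Define $W_i^+$ in the same way, with $1$ in place of $1/2$. With gradients taken in $z$, set
\[
Q_i=\Av\norm{\grad W_i}^2,\qquad B_i=\Av(W_i/\lambda),\qquad B_i^+=\Av(W_i^+/\lambda),\qquad b_i=\E B_i(Z).
\]

\paragraph{Step 1: the mean square gradient.}
The term $l=i$ shows that $W_i\ge0$. Each term of the sum has mean one at $z=Z$, so $\E e^{W_i}\le n$ and $\E W_i\le H$.

Let $\langle\cdot\rangle_i$ denote the average over $l$ with weights proportional to the terms of the sum, and write $\Delta_z$ for the Laplacian. Differentiation gives $\grad W_i=\lambda\langle y_l-y_i\rangle_i$ and
\[
\Delta_zW_i=\lambda^2\langle\norm{y_l-y_i}^2\rangle_i-\norm{\grad W_i}^2,\qquad
\lambda\partial_\lambda W_i=\inner z{\grad W_i}-\lambda^2\langle\norm{y_l-y_i}^2\rangle_i .
\]
With the Ornstein--Uhlenbeck operator $\mathcal L=\inner z\grad-\Delta_z$, these combine to
\[
\norm{\grad W_i}^2=\mathcal LW_i-\lambda\partial_\lambda W_i .
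\]
This is a pointwise form of the information--estimation identity of~\cite{guo}. Averaging over $\lambda$ and using $W_i(z,\lambda_1)\ge0$ gives
\begin{equation}\label{eq:Q}
Q_i\le\mathcal L(\Av W_i)+W_i(\cdot,\lambda_0)/T .
\end{equation}
The first term has Gaussian mean zero, so $\E Q_i(Z)\le A$.

\paragraph{Step 2: concentration.}
Let $c=1/(1+\delta/2)$ and $PF(z)=\E F(cz+\sqrt{1-c^2}\,Z')$, where $Z'$ is an independent standard Gaussian. On the Hermite component $F_j$ of degree $j$, the operators $P$ and $\mathcal L$ act as multiplication by $c^j$ and $j$. Since $\E\norm{\grad F}^2=\sum_jj\norm{F_j}_{L^2}^2$, we have
\begin{equation}\label{eq:hermite}
\E(P\mathcal LF)^2\le\Bigl(\sup_jjc^{2j}\Bigr)\E\norm{\grad F}^2,\qquad\Var(PF)\le\E\norm{\grad F}^2 .
\end{equation}
As $\norm{\grad\Av W_i}^2\le Q_i$, the first inequality gives $\norm{P\mathcal L\Av W_i}_{L^2}=\mathcal O(\sqrt A)$. By Jensen's inequality, $\E e^{PW_i}\le n$. Hence $PW_i(Z,\lambda_0)\le H+\sqrt H$ with probability at least $1-e^{-\sqrt H}$. Applying $P$ to \eqref{eq:Q}, we conclude that $PQ_i(Z)\le(1+o(1))A$ with probability $1-o(1)$.

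Next, $\norm{\grad B_i}^2\le Q_i/\lambda_0^2$, so \eqref{eq:hermite} gives $\Var(PB_i)\le1/(64T)=o(1)$.

Finally, let $R$ be the sum of the terms that occur in $W_i^+$ but not in $W_i$. Then $0\le W_i^+-W_i\le\log(1+R)\le\sqrt R$. The square root of each such term has mean $\exp(-\lambda^2\norm{y_l-y_i}^2/8)\le e^{-\lambda_0^2/32}=n^{-2}$. Thus $\E(B_i^+-B_i)\le1/n$.

It follows that there is a sequence $\eps_n\to0$ such that each index $i$ is \emph{good} with probability at least $1-\eps_n$. Here good means that, for both $z=Z$ and $z=-Z$,
\begin{equation}\label{eq:good}
PQ_i(z)\le(1+\eps_n)A,\qquad\abs{PB_i(z)-b_i}\le\eps_n,\qquad\abs{PB_i^+(z)-b_i}\le\eps_n .
\end{equation}

\paragraph{Step 3: comparing two points.}
Let $e=y_j-y_i$ satisfy $\norm e\le1/2$. Every index $l$ occurring in $W_i$ also occurs in $W_j^+$, where its exponent is larger by
\[
-\lambda\inner ze+\lambda^2\inner{y_l-y_i}e-\tfrac12\lambda^2\norm e^2 .
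\]
Jensen's inequality for $\langle\cdot\rangle_i$ therefore gives
\[
W_j^+\ge W_i-\lambda\inner ze+\lambda\inner{\grad W_i}e-\tfrac12\lambda^2\norm e^2 .
\]
Divide by $\lambda$, apply $\Av$ and $P$, and use the Cauchy--Schwarz inequality. The result is
\[
c\inner z{y_i-y_j}\le PB_j^+(z)-PB_i(z)+\sqrt{PQ_i(z)}\,\norm e+\tfrac12\lambda_1\norm e^2 .
\]
Suppose that $i$ and $j$ are good. Add this inequality for $(i,j,Z)$ to the one for $(j,i,-Z)$. The left sides are equal, and the constants $b_i,b_j$ cancel. By \eqref{eq:good},
\begin{equation}\label{eq:pair}
c\inner Z{y_i-y_j}\le\sqrt{(1+\eps_n)A}\,\norm e+2\eps_n+\tfrac12\lambda_1\norm e^2 .
\end{equation}

\paragraph{Step 4: extension.}
Let $\mathcal I$ be the set of good indices with $\abs{\inner Z{y_i}}\le K$, and put $\Lambda=(1+\delta)\sqrt{D_n}$. For $i,j\in\mathcal I$ and large $n$,
\[
\inner Z{y_i-y_j}\le\Lambda\norm{y_i-y_j}+o(1).
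\]
This is immediate if $\norm{y_i-y_j}\ge2K/\Lambda$. Otherwise it follows from \eqref{eq:pair}, because $\lambda_1/\Lambda^2=\mathcal O(1/\log H)$.

Let $\phi_Z$ be the truncation to $[-K,K]$ of
\[
x\longmapsto\min_{j\in\mathcal I}\bigl(\inner Z{y_j}+\Lambda\norm{x-y_j}\bigr),
\]
with $\phi_Z=0$ if $\mathcal I$ is empty. This function is $\Lambda$-Lipschitz. Its error at $y_i$ is $o(1)$ if $i\in\mathcal I$, and at most $K+\abs{\inner Z{y_i}}$ otherwise. Hence
\[
\E\abs{\phi_Z(y_i)-\inner Z{y_i}}^2\le4\E[G^2\mathbf 1_{\{\abs G>K\}}]+4K^2\eps_n+o(1)\le\delta^2
\]
for large $n$. \qed

\end{document}
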